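\documentclass[aps,pre,onecolumn,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\kk}{{\bf k}}
\newcommand{\qq}{{\bf q}}
\newcommand{\pp}{{\bf p}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\Av}{\mathsf E}

\begin{document}

\title{Random wave statistics in the bulk of a planar cavity with weak Gaussian disorder, for arbitrary excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We derive the Gaussian random wave model of an open cavity from the two-dimensional wave equation with weak, isotropic, finite-range Gaussian disorder. Time-reversal invariance may be preserved or broken. Divide the plane into cells of the size of the mean free path. We show that, apart from a rare set of cells determined by the disorder alone, \emph{every} solution has random wave statistics in the cells far from the boundary, with a summed error that is a small fraction of its total energy. The size and shape of the cavity, the antennas and the incoming wavefront are arbitrary, and no absorption is needed. The mean intensity of the Gaussian wave depends on the cell and on the solution. For broken time-reversal invariance this explains, in the weak disorder limit and for well-separated points within a mean free path, why the joint density of intensities depends only on their sum. The theorem also limits the energy that wavefront shaping can put into hot spots. It applies to all but a rare set of eigenfunctions in a fixed energy range, uniformly in the size of the sample.
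\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the pattern formed by a monochromatic wave inside a cavity fed through antennas. Its standard description was proposed by Berry \cite{Berry} for closed chaotic billiards, and adapted to open ones by Pnini and Shapiro \cite{PS} and by Brouwer \cite{Brouwer}. It replaces the field by a superposition
\begin{equation}\label{rwm}
g(x)=\sum_{|\kk|=k_0}a(\kk)e^{i\kk\cdot x}
\end{equation}
with Gaussian amplitudes, independent except for a possible correlation between $a(\kk)$ and $a(-\kk)$. Without that correlation the intensity $I=|g|^2$ obeys the Rayleigh law.

Fyodorov and Safonova \cite{FS} pointed out that Eq.~(\ref{rwm}) lacks a microscopic justification. They tested it in the Heidelberg model, where the wave operator is replaced by a large Gaussian matrix. For broken time-reversal invariance, $M$ channels and no internal losses they found an intensity density with tail $I^{-(M+2)}$. They also found that the joint density at several points is a function of the sum of the intensities. They left open the reason for this, the case of preserved time-reversal invariance, and the effect of Anderson localization. Field-theoretic calculations \cite{Mirlin} suggest a common picture, in which a Gaussian wave is multiplied by a fluctuating smooth envelope.

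Rigorous results in this direction have concerned other settings. Bal and Nair \cite{BN} proved Gaussian statistics for a prescribed beam in the paraxial approximation. Ingremeau and Vogel \cite{IV} did so for prescribed states evolving under a randomly perturbed chaotic Hamiltonian. Backhausz and Szegedy \cite{BS} used entropy to show that all approximate eigenvectors of a random regular graph are Gaussian, with a variance that may vanish; see also \cite{DM}. Their theorem is the closest in spirit to ours. For the weakly disordered Anderson model, Refs.~\cite{SSW,BDH} establish concentration near the energy shell and quantum diffusion. Yang and Yin \cite{YY} prove quantum unique ergodicity and random matrix level statistics on tori of dimension $d\ge3$ whose size is polynomial in the inverse disorder strength.

An open cavity poses additional difficulties. The field is not an eigenfunction and depends on the walls and the antennas. A lossless cavity with few antennas stores it for times comparable to the inverse level spacing. In wavefront shaping \cite{RG} the input is chosen after the sample has been measured, so it is not independent of the disorder. Finally, a very large planar sample should be localized, as has been announced for the lattice model \cite{OAI}, and then no single random matrix describes it.

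We avoid these difficulties by proving a \emph{local} statement about \emph{all} solutions of the wave equation. With high probability, a square a large but fixed number of mean free paths across carries no solution that is appreciably non-Gaussian in its central part. Whatever lies outside the square only selects one of these solutions.

\section{Formulation of the problem and the main results}

Let $\xi_1,\xi_2$ be independent real white noises on $\mathbb R^2$. Let $f_1,f_2$ be real, radial, smooth functions of compact support, with $f_1\ne0$, and put $V_i=f_i*\xi_i$. We study the equation $Hu=k_0^2u$, where
\begin{equation}\label{H}
H=-\Delta+\lambda V_1+i\lambda\left(\partial_1V_2\,\partial_2-\partial_2V_2\,\partial_1\right).
\end{equation}
For $f_2=0$ this is a Schr\"odinger or Helmholtz equation with time-reversal invariance. For $f_2\ne0$ the invariance is broken by a gyrotropic term, of the kind produced by magnetized ferrite in microwave billiards \cite{So}. The mean free path is of order
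\[
\ell=\lambda^{-2}.
\]
We call the squares of the grid $\ell\mathbb Z^2$ \emph{cells}.

\subsection{Joint distribution of the field at several points}

For $\cI\ge0$ and complex $\rho$ with $|\rho|\le1$, let $g_{\cI,\rho}$ be the centred complex Gaussian field with
\[
\E\,g(x)\overline{g(y)}=\cI J_0(k_0|x-y|),\qquad
\E\,g(x)g(y)=\rho\,\cI J_0(k_0|x-y|).
\]
This is the model (\ref{rwm}) with mean intensity $\cI$ and phase rigidity $|\rho|^2$. For a function $u$ and a cell $b$ put
\[
\cI_b=\frac1{|b|}\int_b|u|^2,\qquad
\rho_b=\begin{cases}\int_bu^2\big/\int_b|u|^2,&f_2=0,\\ 0,&f_2\ne0,\end{cases}
\]
with the convention $0/0=0$.

Fix observation points $z_1,\dots,z_n$ with $|z_j|\le\ell$. Move this pattern through the cell, by choosing $x$ uniformly in $b$, and define
\[
d_b(u)=W_2^2\Big(\text{law of }\big(u(x+z_j)\big)_{j\le n},\ \text{law of }\big(g_{\cI_b,\rho_b}(z_j)\big)_{j\le n}\Big).
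\]
Here $W_2^2$ is the squared Wasserstein distance, that is, the least mean square difference over all couplings. The quantity $d_b(u)$ refers to one wave in one sample and involves no disorder average.

Given $\Lambda$ and an open set $\Omega$, a \emph{bulk cell} is a cell whose $\Lambda\ell$-neighbourhood lies in $\Omega$.

\begin{theorem}\label{main}
Fix $f_1,f_2,n$, an interval $[k_1,k_2]\subset(0,\infty)$ and $\varepsilon>0$. There are $\Lambda,c,\lambda_0>0$ such that the following holds for $0<\lambda<\lambda_0$, $k_0\in[k_1,k_2]$ and any points with $|z_j|\le\ell$.

Each cell can be declared good or bad, according to the disorder within distance $\Lambda\ell$ of it, and is bad with probability at most $\exp(-\ell^c)$. For every open $\Omega\subset\mathbb R^2$ and every $u\in H^2_{\rm loc}(\Omega)$,
\begin{equation}\label{mainineq}
\sum_{\text{good bulk cells }b}|b|\,d_b(u)\le
\varepsilon\int_\Omega\Big(|u|^2+(\Lambda\ell)^2\,|(H-k_0^2)u|^2\Big).
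\end{equation}
\end{theorem}

If the area of a given cavity is at most $\exp(\ell^c/2)$, then with probability at least $1-\exp(-\ell^c/2)$ it contains no bad cell.

\medskip
\noindent{\bf Remark 1.} No boundary condition is imposed, and antennas inside the cavity are simply removed from $\Omega$. The theorem therefore covers any number of channels, any couplings, and any input, including one optimized for the sample. Uniform absorption $k_0^2\to k_0^2+i\eta$ with $\eta\le1/(\Lambda\ell)$ at most doubles the bound $\varepsilon\int_\Omega|u|^2$.

\medskip
\noindent{\bf Remark 2.} For $n=1$ the comparison law of the intensity is the Rayleigh law if $f_2\ne0$. If $f_2=0$ it is the Pnini--Shapiro law, which interpolates between the Rayleigh and Porter--Thomas laws. Its mean is the full mean intensity $\cI_b$, so the loss of variance allowed in \cite{BS} does not occur.

\medskip
\noindent{\bf Remark 3.} The error is measured against the total energy. The theorem describes most cells, weighted by energy, and not every single cell. It says nothing about a wave whose energy lies almost entirely near the boundary or in bad cells.

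\subsection{Dependence on the sum of intensities}

\begin{corollary}\label{sum}
Let $f_2\ne0$, fix $k_0$ and let $\lambda\to0$. Take $|z_j|\le\ell$ with $|z_i-z_j|\to\infty$ for $i\ne j$. Let $\Omega_\lambda$ be nonrandom bounded domains in which, for each fixed $\Lambda$, the area fraction of bulk cells tends to one. Let $u_\lambda$ solve $Hu=k_0^2u$ in $\Omega_\lambda$, depending on the disorder in any measurable way, and assume that $|\Omega_\lambda|^{-1}\int|u_\lambda|^2$ is tight.

For $x$ uniform in $\Omega_\lambda$, every limit law of the intensities $I_j=|u_\lambda(x+z_j)|^2$ is the law of $(\cI e_1,\dots,\cI e_n)$. Here $\cI\ge0$ is random and the $e_j$ are unit exponential variables, all independent.
\end{corollary}

If $\cI>0$ almost surely, the limiting joint density is therefore
\begin{equation}\label{sumrule}
{\cal P}^{(n)}(I_1,\dots,I_n)=\E\left[\cI^{-n}e^{-(I_1+\dots+I_n)/\cI}\right]
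=\left(-\frac d{dI}\right)^{n-1}{\cal P}^{(1)}(I)\Big|_{I=I_1+\dots+I_n}.
\end{equation}
This is the relation found in \cite{FS} for the Heidelberg model. Here it follows from the wave equation, and all deviations from the Rayleigh law come from fluctuations of the single factor $\cI$.

\subsection{Hot spots and eigenfunctions of large samples}

\begin{corollary}\label{hot}
Apply Theorem \ref{main} with $n=1$ and $z_1=0$. Let $F$ be a measurable set contained in the good bulk cells and occupying at most a fraction $\theta\in(0,1]$ of each. Every solution of $Hu=k_0^2u$ in $\Omega$ satisfies
\[
\int_F|u|^2\le\big(C\theta\log(e/\theta)+2\varepsilon\big)\int_\Omega|u|^2,
\]
where $C$ is an absolute constant. Both $F$ and $u$ may depend on the sample.
\end{corollary}

\begin{corollary}\label{eig}
Given the data of Theorem \ref{main}, one can choose $\Lambda,c,\lambda_0$ so that the following holds for $\lambda<\lambda_0$ and every bounded open $\Omega$. In an orthonormal basis of Dirichlet eigenfunctions of $H$, the expected number of $u$ with eigenvalue $k_0^2\in[k_1^2,k_2^2]$ and
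\[
\sum_{\text{all bulk cells }b}|b|\,d_b(u)>\varepsilon
\]
is at most $|\Omega|\exp(-\ell^c)$.
\end{corollary}

The constants do not depend on $\Omega$. At fixed weak disorder the sample may thus be larger than any localization length.

\section{Outline of the method and derivations of the main results}

The proof has a probabilistic part and a deterministic part. On a torus a few mean free paths across there are about $\ell$ plane waves near the energy shell. We first show that all approximate solutions are almost orthogonal to any prescribed family of $\exp(\ell^{1-a})$ functions, and that their local covariance is $J_0$. We then construct one family of this size which detects every non-Gaussian wave near the shell.

\subsection{Reduction to a torus}

We write the proof for $k_0=1$. For $k_0\in[k_1,k_2]$ only the constants change, and they do so uniformly.

Let $\Lambda$ be a multiple of 4 and $L=\Lambda\ell$. Let $Q'\subset Q$ be concentric squares of sides $L/2$ and $L$, made of cells. Consider any sequence with
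\[
\lambda\to0,\qquad\Lambda\to\infty,\qquad\Lambda\le\log\ell,
\]
along which the $z_j$ may also vary. The symbols $o(1)$ and $\lesssim$ refer to this sequence and are uniform in the functions involved. A constant $a\in(0,1/100]$, depending only on $\varepsilon$ and $n$, will be chosen in Section \ref{secgauss}. An event is \emph{likely} if it fails with probability $O(\exp(-\ell^{a/45}))$.

We will show that it is likely that
\begin{equation}\label{local}
\sum_{b\subset Q'}|b|\,d_b(u)\le(\varepsilon+o(1))\int_Q\Big(|u|^2+L^2|(H-1)u|^2\Big)
\quad\text{for all }u\in H^2_{\rm loc}(Q).
\end{equation}
This implies Theorem \ref{main}. Indeed, there must then be a fixed $\Lambda$ for which (\ref{local}), with constant $2\varepsilon$, has probability at least $1-\exp(-\ell^{a/50})$ for all small $\lambda$ and all $z_j$. Otherwise we could select a sequence violating the claim. Now tile the plane by squares $Q'$, and call a cell good if this inequality holds for its square. Almost every point lies in four squares $Q$. Summing and renaming $\varepsilon$ and $\Lambda$ gives (\ref{mainineq}).

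Identify opposite sides of $Q$ and periodize the white noises. This changes $V_1,V_2$ only within a bounded distance of $\partial Q$. From now on, integrals, norms and scalar products use the normalized area of this torus, and wave vectors lie in $(2\pi/L)\mathbb Z^2$. Put
\[
D=\ell(-\Delta-1),\qquad
X^\pm=\sqrt\ell\,\big(V_1\pm i(\partial_1V_2\,\partial_2-\partial_2V_2\,\partial_1)\big).
\]
Then $\ell(H-1)=D+X^+$, and $X^-$ is the complex conjugate of $X^+$.

By Gaussian tail bounds it is likely that $|V_1|+|\nabla V_2|\le\ell^{1/4}$ everywhere. Scale $u$ so that the normalized integral on the right of (\ref{local}) equals one. Take a smooth cutoff $0\le\zeta\le1$, varying on the scale $L$, equal to one within distance $\ell$ of $Q'$, and supported in the concentric square of side $3L/4$. Interior elliptic estimates give
\[
\|\zeta u\|_{H^2}\lesssim1,\qquad\|(D+X^+)\zeta u\|\lesssim1/\Lambda.
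\]

Let $\Pi$ project onto $|\kk|\le\ell$. Then $\|(1-\Pi)\zeta u\|_{H^1}\lesssim1/\ell$, and hence $\|X^+(1-\Pi)\zeta u\|\lesssim\ell^{-1/4}$. We compress all operators to the range of $\Pi$, which has dimension $\ell^{O(1)}$. The functions $\psi^+=\Pi\zeta u$ and $\psi^-=\overline{\psi^+}$ satisfy
\begin{equation}\label{quasi}
\|\psi^\pm\|\le1,\qquad\|(D+X^\pm)\psi^\pm\|\lesssim1/\Lambda,\qquad\|\psi^+-\zeta u\|=o(1).
\end{equation}

We treat both functions at once by setting $X=X^+\oplus X^-$. The matrix units of this direct sum are $e_{\beta\beta'}$, with $\beta,\beta'\in\{+,-\}$. Put $c_{\beta\beta'}=0$ if $\beta\ne\beta'$ and $f_2\ne0$, and $c_{\beta\beta'}=1$ otherwise. Write $T_zf(x)=f(x+z)$, and set
\[
\alpha=\ell^{-a/4},\qquad\mu=\ell^{-a/20},\qquad B=\mu^{-2},\qquad
r=\Lambda^{-1/10},\qquad\omega=(1+|D|)^{-1/2}.
\]
Let $P$ project onto the shell $\cA=\{\kk:|D(\kk)|\le B\}$.

Split $X=X_0+X_1$, where $X_1$ contains the momentum transfers $\qq$ with $|\qq|<\alpha$ or $\big||\qq|-2\big|<\alpha$. On the shell these are nearly forward and nearly backward scattering. Define $\cS(A)=\E X_0AX_0$.

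For a self-adjoint $d\times d$ Gaussian matrix $Y=Y_0+\sum_ig_iY_i$, with independent standard $g_i$, let
\[
\sigma(Y)^2=\Big\|\sum_{i\ge1}Y_i^2\Big\|,\qquad
v(Y)^2=\sup_{\|A\|_{\rm HS}\le1}\sum_{i\ge1}|{\rm Tr}\,Y_iA|^2.
\]
We use two published results. The first \cite{Tropp} is
\begin{equation}\label{nck}
{\rm Prob}(\|Y-Y_0\|>t)\le2d\,e^{-t^2/(2\sigma^2)}.
\end{equation}
The second is Theorem 2.1 of Bandeira, Boedihardjo and van Handel \cite{BBH}, in which we bound their parameter $\sigma_*$ by $v$. Let $Y_{\rm free}$ be obtained by replacing the $g_i$ with free semicircular operators. With probability at least $1-e^{-t^2}$, every eigenvalue of $Y$ lies within
\begin{equation}\label{bbh}
C\big(v^{1/2}\sigma^{1/2}(\log d)^{3/4}+vt\big)
\end{equation}
of the spectrum of $Y_{\rm free}$, where $C$ is universal.

The momentum sums we need are collected in the next lemma, which is proved in Appendix A.

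\begin{lemma}\label{sums}
There is a constant $\Sigma_+$ with $\gamma={\rm Im}\,\Sigma_+>0$ and the following properties. Put $\Sigma_-=\overline{\Sigma_+}$ and $M_\pm=(D-\Sigma_\pm)^{-1}$. Let $\cL$ be any of the four maps $A\mapsto P\cS(M_\pm PAPM_\pm)P$, with the two signs chosen independently.

(a) $\|\E X\omega^2X\|\lesssim\log\ell$, \ $\|\E X_1\omega^2X_1\|\lesssim\sqrt\alpha\log\ell$, \ and $v(\omega X_0\omega)^2\lesssim(\log\ell)^2/(\alpha\ell)$.

(b) $\|P(\cS(M_\pm)-\Sigma_\pm)\|\lesssim1/\Lambda$ and $\|P\cS(PM_+^2)P\|=o(1)$.

(c) Let $\|w\|\lesssim1$, and let the Fourier coefficients $\hat w(\pp)$ vanish for $\ell|\pp|<r$. Then $\|\cL^j(e_{\beta\beta'}\otimes wT_z)\|=o(1)$ for $j=\lceil r^{-2}\log^2\Lambda\rceil$.

(d) For $|z|\le2\ell$ and $j=\lceil\log\Lambda\rceil$, we have $\big\|\cL^j\big(e_{\beta\beta'}\otimes(T_z-c_{\beta\beta'}J_0(|z|))\big)\big\|=o(1)$.
\end{lemma}

\subsection{Quadratic observables of all approximate solutions}

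\begin{proposition}\label{obs}
Let $\delta\to0$ with $\delta^2\ge1/\Lambda$, and let $j\ge1$ with $j\sqrt\delta\to0$. Take a nonrandom family of $\exp(O(\ell^{1-a}))$ operators $A$ such that, uniformly, $\|A\|\lesssim1$ and $\|\cL^j(A)\|=o(1)$ for all four maps $\cL$. Then it is likely that
\[
\langle\psi,A\psi'\rangle=o(1),\qquad\|(1-P)\psi\|=o(1)
\]
for all $A$ in the family and all $\psi,\psi'$ of norm $O(1)$ with $\|(D+X)\psi\|+\|(D+X)\psi'\|\lesssim\delta^2$.
\end{proposition}

\begin{proof}
Taking adjoints permutes the four maps. By passing to Hermitian parts and polarizing, we may assume $A=A^*$, $\|A\|\le1$ and $\psi'=\psi$. Including $-A$ in the family, we only need an upper bound.

\emph{Step 1: concentration on the shell.} Put $\omega_1=(\mu^{-1/2}+|D|)^{-1/2}$. Lemma \ref{sums}(a) gives $\sigma(\omega_1X\omega_1)^2\lesssim\mu^{1/2}\log\ell$ and $\sigma(\omega X_1\omega)^2\lesssim\sqrt\alpha\log\ell$. By (\ref{nck}) it is likely that
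\begin{equation}\label{small}
\|\omega_1X\omega_1\|\le\tfrac12,\qquad\|\omega X_1\omega\|\le\mu/8.
\end{equation}
Pairing $(D+X)\psi$ with ${\rm sgn}(D)\psi$ gives $\langle\psi,|D|\psi\rangle\le O(1)+\frac12\|\omega_1^{-1}\psi\|^2$. Hence
\begin{equation}\label{energy}
\|\omega^{-1}\psi\|^2\lesssim\mu^{-1/2},\qquad\|(1-P)\psi\|^2\lesssim\mu^{-1/2}/B=o(1).
\end{equation}

\emph{Step 2: the free model.} Write $X_0=\sum_ig_i\mathsf X_i$. Let $l_i$ be creation operators on the full Fock space, so that $l_i^*l_{i'}=\delta_{ii'}$, and put $s=\sum_i\mathsf X_i\otimes l_i$. The free model of $D+X_0$ is ${\cal H}=D+s+s^*$, and $s^*A's=\cS(A')$ for every matrix $A'$.

We claim that there is $\tau=o(1)$ such that $|\langle\Psi,A\Psi\rangle|\le\tau$ whenever
\begin{equation}\label{freequasi}
\|\Psi\|=1,\quad\|\omega^{-1}\Psi\|^2\le4/\mu,\quad
{\cal H}\Psi=F+\omega^{-1}G,\quad\|F\|\le\delta,\quad\|G\|^2\le2\mu.
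\end{equation}

Since $s^*+\Sigma_\pm={\cal H}-s-M_\pm^{-1}$, we have the identity
\begin{equation}\label{factor}
(1+s^*M_\pm)(s^*+\Sigma_\pm)=s^*M_\pm{\cal H}+\Sigma_\pm-\cS(M_\pm).
\end{equation}
Factorizations of this kind go back to Lehner \cite{Lehner}. We have $|M_\pm|\lesssim\omega^2$ and $|M_\pm|^2=(M_+-M_-)/(2i\gamma)$. Lemma \ref{sums}(a,b) therefore gives
\begin{gather*}
\|Ps^*M_\pm\|^2\le1+O(1/\Lambda),\qquad
\|s^*\omega\|^2+\|s^*M_\pm\omega^{-1}\|^2\lesssim\log\ell,\\
\|s^*M_\pm(1-P)\|^2\lesssim(\log\ell)/B.
\end{gather*}
In particular $\|(s^*+\Sigma_\pm)\Psi\|^2\lesssim(\log\ell)/\mu$.

Define
\[
y_\pm=P(s^*+\Sigma_\pm)\Psi,\qquad U_\pm=-PM_\mp sP.
\]
Apply (\ref{factor}) to $\Psi$ and project by $P$. The bounds above give
\[
\|y_\pm-U_\pm^*y_\pm\|\lesssim\delta+1/\Lambda+\sqrt\mu\log\ell\lesssim\delta.
\]
As $\|U_\pm\|\le1+O(1/\Lambda)$, expanding the square yields
\begin{equation}\label{fixed}
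\|y_\pm-U_\pm y_\pm\|^2\le2\|y_\pm\|\,\|y_\pm-U_\pm^*y_\pm\|+O(1/\Lambda)\|y_\pm\|^2
\lesssim\delta(1+\|y_\pm\|^2).
\end{equation}

The operator $U_+^*U_-=P\cS(PM_+^2)P$ has norm $o(1)$. Thus (\ref{fixed}) gives
\[
|\langle y_+,y_-\rangle|\le o(1)\big(1+\|y_+\|^2+\|y_-\|^2\big).
\]
Since $y_+-y_-=2i\gamma P\Psi$ is bounded, it follows that $\|y_\pm\|\lesssim1$.

We can now iterate (\ref{fixed}), using $j=o(\Lambda)$, to obtain $\|y_\pm-U_\pm^jy_\pm\|\lesssim j\sqrt\delta$. Each of the four operators $(U_\pm^*)^jAU_\pm^j$, with independent signs, is one of the $\cL^j(A)$. All four products $\langle y_\pm,Ay_\pm\rangle$ are therefore $o(1)$, and so is $\langle P\Psi,AP\Psi\rangle$. Finally $\|(1-P)\Psi\|^2\le4/(\mu B)=o(1)$. This proves the claim.

Put $\widetilde{\cal H}=\omega{\cal H}\omega$. The claim implies the operator inequality
\begin{equation}\label{freeineq}
\omega(A-\tau)\omega\le\mu/4+\widetilde{\cal H}(\delta^2\omega^2+2\mu)^{-1}\widetilde{\cal H}.
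\end{equation}
Indeed, suppose it fails on $\omega^{-1}\Psi$ with $\|\Psi\|=1$, and let $h=(\delta^2\omega^2+2\mu)^{-1}\omega{\cal H}\Psi$. Then
\[
\tfrac\mu4\|\omega^{-1}\Psi\|^2+\delta^2\|\omega h\|^2+2\mu\|h\|^2<\langle\Psi,A\Psi\rangle-\tau\le1.
\]
So (\ref{freequasi}) holds with $F=\delta^2\omega h$ and $G=2\mu h$, while $\langle\Psi,A\Psi\rangle>\tau$. This contradicts the claim.

\emph{Step 3: return to the random operator.} We linearize, in the manner of \cite{HT}. With $\widetilde H=\omega(D+X)\omega$, consider for $\vartheta\in[\tau,1]$
\[
Y_\vartheta=\begin{pmatrix}\omega(A-\vartheta)\omega-\mu&\widetilde H\\ \widetilde H&\delta^2\omega^2+\mu\end{pmatrix}.
\]
Replace $\widetilde H$ by $\widetilde{\cal H}$ and subtract any real number of modulus at most $\mu/2$. The lower right block remains strictly positive. By (\ref{freeineq}), its Schur complement is at most $-\mu/4$. The free operator thus has no spectrum in $[-\mu/2,\mu/2]$.

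Apply (\ref{bbh}), with $t^2=\ell^{1-a/2}$, to $Y_\vartheta$ with $X_0$ in place of $X$. By Lemma \ref{sums}(a) the distance (\ref{bbh}) is $O(\ell^{-a/8}\log\ell)=o(\mu)$. We may take a union bound over all $A$ and over a grid of $\vartheta$ with spacing $\mu/16$. Restoring $X_1$ by (\ref{small}), we find it likely that all the $Y_\vartheta$ are invertible.

The Schur complement of $Y_1$ is negative definite because $A\le1$. By continuity in $\vartheta$, so is that of $Y_\tau$. Evaluating it on $\omega^{-1}\psi$ gives
\[
\langle\psi,A\psi\rangle\le\tau\|\psi\|^2+\mu\|\omega^{-1}\psi\|^2+\delta^{-2}\|(D+X)\psi\|^2.
\]
The right side is $o(1)$ by (\ref{energy}).
\end{proof}

We draw two consequences for the functions (\ref{quasi}).

\medskip
\noindent{\bf Orthogonality to thin sets.} Call a nonrandom set of functions \emph{thin} if it can be covered by $\exp(O(\ell^{1-a}))$ balls of radius $o(1)$ in $L^2$. For a unit vector $\varphi$, the definition of $v$ and the Cauchy--Schwarz inequality give
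\[
\|\cL(|\varphi\rangle\langle\varphi|)\|\lesssim B\,v(\omega X_0\omega)^2=o(1).
\]
Apply Proposition \ref{obs}, with $j=1$ and $\delta^2=1/\Lambda$, to the normalized centres of the balls. For any thin $\cZ$, it is likely that
\begin{equation}\label{orth}
|\langle\psi^+,\varphi\rangle|\le o(1)(1+\|\varphi\|)\qquad\text{for all }\varphi\in\cZ.
\end{equation}

\medskip
\noindent{\bf Local covariance.} Divide each cell into \emph{boxes} of side $R=\ell/\lceil\ell^{1/4}\rceil$. There are $O(\Lambda^2\ell^{1/2})$ boxes in the torus. A \emph{step function} is a function constant on each box. Let $\Av$ and $\Av_\ell$ denote averaging over boxes and over cells. We show that it is likely that, for all $i,i',\beta,\beta'$,
\begin{equation}\label{cov}
\Big\|\Av\big[\overline{T_{z_i}\psi^\beta}\;T_{z_{i'}}\psi^{\beta'}\big]
-c_{\beta\beta'}J_0(|z_i-z_{i'}|)\,\Av_\ell\big[\overline{\psi^\beta}\psi^{\beta'}\big]\Big\|_{L^1}=o(1).
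\end{equation}

It suffices to test against step functions $w_0$ with values $\pm1$, and there are $\exp(O(\ell^{1-a}))$ of these. Let $w$ be $T_{-z_i}w_0$ or $\Av_\ell w_0$. Define $w^\flat$ by multiplying $\hat w(\pp)$ by a smooth radial cutoff, equal to one for $\ell|\pp|\le r$ and to zero for $\ell|\pp|\ge2r$. Then $w^\flat$ is real and bounded, and varies on the scale $\ell/r$.

The operator $(w-w^\flat)T_z$ is covered by Lemma \ref{sums}(c) and Proposition \ref{obs} with $\delta^2=1/\Lambda$. Here $j\sqrt\delta\lesssim\Lambda^{-1/20}\log^2\Lambda\to0$.

Next, the argument for (\ref{quasi}) gives $\|(D+X^+)\Pi w^\flat\zeta u\|\lesssim r$. The function $\Pi w^\flat\zeta u$ differs from $w^\flat\psi^+$ by $o(1)$, and the same statements hold for the complex conjugates. So Lemma \ref{sums}(d) and Proposition \ref{obs}, with $\delta^2=r$, apply to this function and $\psi^{\beta'}$. Together the two estimates give
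\[
\langle\psi^\beta,wT_z\psi^{\beta'}\rangle=c_{\beta\beta'}J_0(|z|)\langle\psi^\beta,w^\flat\psi^{\beta'}\rangle+o(1).
\]
Use this with $(w,z)=(T_{-z_i}w_0,\,z_{i'}-z_i)$ and with $(w,z)=(\Av_\ell w_0,\,0)$. The two functions $w^\flat$ differ by $O(r)$ in the supremum norm, and (\ref{cov}) follows.

\subsection{A thin set that detects non-Gaussian waves}\label{secgauss}

The disorder plays no role in this subsection. Let $S$ be the space of real functions with wave vectors in $\cA$. Its dimension is $N\asymp B\Lambda^2\ell$.

We test Gaussianity by Stein's identities \cite{Stein}. For a random vector $Z\in\mathbb R^{2n}$, a matrix $\Gamma\ge0$ of trace at most one, an index $i$ and a monomial $F$, define the \emph{defect}
\begin{equation}\label{defect}
\E[Z_iF(Z)]-\sum_j\Gamma_{ij}\E[\partial_jF(Z)].
\end{equation}
There is an even $p\ge4$ with the following property. If all defects with $\deg F\le p/2$ have modulus at most $1/p$, then $W_2^2$ between the law of $Z$ and $N(0,\Gamma)$ is at most $\varepsilon/(1+2n)$.

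To see this, suppose there are counterexamples with $p\to\infty$, and pass to a subsequence on which $\Gamma$ converges. By induction on the degree, all moments converge to those of the limiting Gaussian law. This implies convergence in $W_2$, a contradiction.

Fix such a $p$ and set
\[
a=\frac1{100p},\qquad K=\ell^a.
\]

\begin{lemma}\label{thin}
Let $1\le m\le p$. For a real step function $|w|\le1$ and $\chi_1,\dots,\chi_m\in S$ with $\|\chi_j\|\le1$ and $\|\chi_j\|_\infty\le K$, put
\[
\Phi=P\Big(w\prod_j\chi_j-\sum_jh_j\chi_j\Big),\qquad h_j=\Av\Big[w\prod_{i\ne j}\chi_i\Big].
\]
The set $\cZ_1$ of all such $\Phi$ is thin.
\end{lemma}

The reason is that $\Phi$ can be recovered after very strong noise has been added to the $\chi_j$. Counting by Gaussian shifts is familiar from the dual Sudakov inequality \cite{LT}, and was applied to multilinear maps by Lata{\l}a \cite{Latala}.

\begin{proof}
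Let $g_1,\dots,g_m$ be independent standard Gaussian vectors of $S$, divided by $\sqrt N$. Each is a stationary field of variance one, with spectral measure uniform on $\cA$. For $\kk$ uniform on $\cA$,
\begin{equation}\label{curv}
{\rm Prob}(\kk+\qq\in\cA)\lesssim\big(B/(\ell|\qq|)\big)^{1/2}.
\end{equation}
Indeed, at each radius the cosine of the angle between $\kk$ and $\qq$ must lie in an interval of length $O(B/(\ell|\qq|))$.

For a fixed function $h$ and independent uniform $\kk_1,\dots,\kk_j$, stationarity gives
\[
\E\|P(hg_1\cdots g_j)\|^2=\sum_\qq|\hat h(\qq)|^2\,{\rm Prob}(\qq+\kk_1+\dots+\kk_j\in\cA).
\]
We claim that
\begin{equation}\label{noise}
\E\|P(hg_1\cdots g_j)\|^2\lesssim B^{1/2}\ell^{-1/10}\|h\|^2
\quad\text{if }j\ge2,\text{ or if }j=1\text{ and }\Av h=0.
\end{equation}
Put $q_0=\ell^{-4/5}$. For $j\ge2$, the vector $\qq+\kk_1+\dots+\kk_{j-1}$ is shorter than $q_0$ with probability $O(q_0)$. Otherwise (\ref{curv}) applies to the last step. For $j=1$, (\ref{curv}) handles $|\qq|>q_0$. The Poincar\'e inequality in boxes gives $|\langle h,f\rangle|\lesssim R\|h\|\|\nabla f\|$, so the part of $h$ with $|\qq|\le q_0$ has norm $O(Rq_0\|h\|)=O(\ell^{-1/20}\|h\|)$. This proves (\ref{noise}).

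Round the values of $w,h_j$ to multiples of $\ell^{-2}$, obtaining $w',h_j'$. There are $\exp(O(\Lambda^2\ell^{1/2}\log\ell))$ possible results, so we may fix one. Define the map
\[
\Xi(y_1,\dots,y_m)=P\Big(w'\prod_jy_j-\sum_jh_j'y_j\Big).
\]
Expand $\Xi(\chi+Kg)$ in the $g_j$. Up to negligible rounding errors, the constant term is $\Phi$. The coefficient of each linear term has zero box averages, by the choice of $h_j$. Thus (\ref{noise}) applies to every nonconstant term, and
\[
\E\|\Xi(\chi+Kg)-\Phi\|\lesssim K^pB^{1/4}\ell^{-1/20}=o(\ell^{-1/40}).
\]

Consequently the set $\{y\in S^m:\|\Xi(y)-\Phi\|\le\ell^{-1/40}\}$ has probability at least $1/2$ under the law of $\chi+Kg$. The density of that law with respect to the law of $Kg$ has second moment $\exp(N\sum_j\|\chi_j\|^2/K^2)$. By Cauchy--Schwarz, the same set has probability at least $\frac14e^{-mN/K^2}$ under the law of $Kg$.

Values of $\Phi$ more than $2\ell^{-1/40}$ apart give disjoint sets. A family of such values therefore has at most $4e^{mN/K^2}$ members. Since $N/K^2\lesssim\ell^{1-a}$, the lemma follows.
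\end{proof}

\begin{proposition}\label{gauss}
There is a thin set $\cZ\subset S$ with the following property. Let $\psi_1,\dots,\psi_{2n}\in S$ have norms at most one, and suppose that
\begin{equation}\label{hyp}
|\langle\psi_i,\varphi\rangle|\le t(1+\|\varphi\|)\quad\text{for all }i\text{ and all }\varphi\in\cZ,\qquad0<t=o(1).
\end{equation}
In each box, compare the law of $(\psi_i(x))_i$ with the centred Gaussian law of covariance $\Av[\psi_i\psi_j]$. The average of $W_2^2$ over the boxes is at most $\varepsilon+o(1)$.
\end{proposition}

\begin{proof}
\emph{Step 1: the set $\cZ$.} Put
\[
{\cal K}=\{\nu\in S:\ \langle\nu,f\rangle\le1\text{ for all }f\in S\text{ with }\|f\|_\infty\le K\}.
\]
Its Gaussian width is at most $\sqrt N\,\E\|g_1\|_\infty/K\lesssim\sqrt{N\log\ell}/K$. By Sudakov's inequality \cite{LT}, the logarithm of its covering number at radius $\ell^{-a/4}$ is $O(N\ell^{a/2}K^{-2}\log\ell)=O(\ell^{1-a})$. So ${\cal K}$ is thin.

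Elements of ${\cal K}$ and $\cZ_1$ have norm $O(\ell)$. Let $\cZ$ consist of $\cZ_1$, of the functions $Ph$ with $h$ a real step function and $|h|\le\ell$, and of the functions
\[
(1+PhP)^{-1}(\nu+t'\Phi),\qquad\nu\in{\cal K},\quad\Phi\in\cZ_1,\quad0\le t'\le1,
\]
with $h$ a step function and $0\le h\le\ell$. Rounding $h$ and $t'$ to multiples of $\ell^{-2}$ shows that $\cZ$ is thin.

\emph{Step 2: a modification with bounded moments.} Put $\Theta=1+\sum_i\Av[\psi_i^2]$, so that $\int\Theta\le1+2n$, and put $w=\Theta^{1-p/2}$. For $\psi=\psi_i$, let $\chi=\chi_i$ minimize
\[
\frac12\|\psi-\chi\|^2+\frac tp\int w\chi^p
\qquad\text{over }\chi\in S,\ \|\chi\|_\infty\le K.
\]
Set $Z=Z_i=\chi/\sqrt\Theta$, so that $w\chi^p=\Theta Z^p$.

By optimality, $\nu=\psi-\chi-tP(w\chi^{p-1})$ satisfies $\langle\nu,f\rangle\le\langle\nu,\chi\rangle$ for all admissible $f$. Taking $f=0$ gives $\langle\nu,\chi\rangle\ge0$. Moreover,
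\begin{equation}\label{opt}
\langle\psi-\chi,\chi\rangle=t\int\Theta Z^p+\langle\nu,\chi\rangle.
\end{equation}
It follows that $\|\chi\|\le1$ and $\langle\nu,\chi\rangle\le1$, so $\nu\in{\cal K}$.

Let $h=(p-1)\Av[w\chi^{p-2}]\ge0$ and ${\cal T}=(1+tPhP)^{-1}$. The function $\Phi=P(w\chi^{p-1}-h\chi)$ belongs to $\cZ_1$. Hence
\[
{\cal T}\psi-\chi={\cal T}(\nu+t\Phi)\in\cZ,
\]
and this function has norm at most 2. Use (\ref{opt}), then (\ref{hyp}), then $1-{\cal T}\le tPhP$ and $\Av[\psi^2]\le\Theta$:
\[
\|\psi-\chi\|^2+t\int\Theta Z^p\le\langle\psi,\psi-\chi\rangle
\le\langle\psi,(1-{\cal T})\psi\rangle+3t
\le t(p-1)\int\Theta Z^{p-2}+3t.
\]
H\"older's inequality now gives
\begin{equation}\label{moments}
\int\Theta Z_i^p\lesssim1,\qquad\|\psi_i-\chi_i\|^2\lesssim t.
\end{equation}

\emph{Step 3: Stein's identities.} In each box, consider the law of $Z=(Z_i)$ and the matrix $\Gamma_{ij}=\Av[\psi_i\psi_j]/\Theta$, whose trace is at most one. Fix $i$ and a monomial $F$ of degree $m\le p/2$. The defect (\ref{defect}) is a step function $\mathsf d$. Let $\varsigma$ be its sign, and put
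\[
\varphi=P\Big(\varsigma\sqrt\Theta\,F(Z)-\varsigma\sum_j\Av[\partial_jF(Z)]\,\chi_j\Big).
\]
For $m\ge1$ this is an element of $\cZ_1$, with weight $\varsigma\Theta^{(1-m)/2}$. For $m=0$ it is the projection of a step function. In both cases $\varphi\in\cZ$.

By (\ref{moments}) and the inequalities of Jensen and H\"older, the functions $\sqrt\Theta F(Z)$, $\Av[\partial_jF]\chi_j$ and $\Av[\partial_jF]\psi_i$ have norm $O(1)$. In particular (\ref{hyp}) gives $\langle\psi_i,\varphi\rangle=o(1)$. In this scalar product we may replace $\psi_i$ by $\chi_i$ in the first term, and $\chi_j$ by $\psi_j$ in the second, at a cost $o(1)$. The result is
\[
\int\Theta|\mathsf d|=o(1).
\]

The boxes in which some defect exceeds $1/p$ thus have total $\Theta$-weight $o(1)$. By (\ref{moments}) they contribute $o(1)$ to the average of $W_2^2$. In every other box, the choice of $p$ puts the law of $(\chi_i)$ within squared distance $\Theta\varepsilon/(1+2n)$ of $N(0,\Theta\Gamma)$. Average over the boxes and use $\|\psi_i-\chi_i\|=o(1)$.
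\end{proof}

\subsection{Proof of the theorem and its corollaries}

\begin{proof}[Proof of Theorem \ref{main}]
It remains to prove (\ref{local}). Take for $\psi_1,\dots,\psi_{2n}$ the real and imaginary parts of the $T_{z_j}P\psi^+$. The union of the translates $T_{-z_j}\cZ$ is thin and consists of real functions. Therefore (\ref{orth}) gives (\ref{hyp}). By Proposition \ref{gauss}, the laws in the boxes are Gaussian up to an average error $\varepsilon+o(1)$.

Centred Gaussian laws with covariances $G,G'$ satisfy $W_2^2\le\|\sqrt G-\sqrt{G'}\|_{\rm HS}^2\le{\rm Tr}\,|G-G'|$, see \cite{PSt}. Also $\|P\psi^+-\zeta u\|=o(1)$. By (\ref{cov}) we may thus replace the Gaussian law in each box of a cell $b\subset Q'$ by the law of $(g_{\cI_b,\rho_b}(z_j))_j$, and $P\psi^+$ by $u$. The total cost is $o(1)$.

The law in a cell is the average of the laws in its boxes, and $W_2^2$ is convex under mixtures. This gives (\ref{local}).
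\end{proof}

We now return to ordinary, unnormalized integrals.

\begin{proof}[Proof of Corollary \ref{sum}]
Apply Theorem \ref{main} with $\varepsilon\to0$ sufficiently slowly. The point $x$ then lies in a good bulk cell $b$ with probability tending to one. Given the sample, (\ref{mainineq}) couples $(u_\lambda(x+z_j))_j$ on this event to $\sqrt{\cI_b}\,(g_{1,0}(z_j))_j$. Here $g_{1,0}$ is independent of $b$ and of the sample. The mean square error is at most $\varepsilon|\Omega_\lambda|^{-1}\int|u_\lambda|^2$, which tends to zero in probability. The variables $\cI_b$ are tight by Markov's inequality. Since $J_0(k_0|z_i-z_j|)\to0$, the $|g_{1,0}(z_j)|^2$ converge to independent unit exponentials.
\end{proof}

\begin{proof}[Proof of Corollary \ref{hot}]
In each cell use the optimal coupling and $|u|^2\le2|g|^2+2|u-g|^2$. The integral of $|g_{\cI,\rho}(0)|^2$ over an event of probability at most $\theta$ is $O(\cI\theta\log(e/\theta))$, uniformly in $\rho$. Sum over the cells and use (\ref{mainineq}).
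\end{proof}

\begin{proof}[Proof of Corollary \ref{eig}]
Apply Theorem \ref{main} with $\varepsilon/10$ on a grid of wave numbers with spacing $\ell^{-2}$. Call a cell bad if it is bad for some grid value. Rounding $k_0$ to the grid changes the covariances by $o(1)$ and adds $o(1)$ to the right side of (\ref{mainineq}). So for each normalized eigenfunction, the good bulk cells contribute at most $\varepsilon/2$.

For any cell, $|b|d_b(u)\lesssim\int_{b^+}|u|^2$, where $b^+$ is the block of $3\times3$ cells centred at $b$. An exceptional eigenfunction therefore has mass $\gtrsim\varepsilon$ on the blocks around bad bulk cells.

Consider the sum of $|u(x)|^2$ over all eigenfunctions in the energy range. It equals the maximum of $|u(x)|^2$ over unit vectors in their span, and these vectors satisfy $\|Hu\|\le k_2^2$. By interior elliptic estimates, the sum is bounded by a polynomial in the supremum of $|V_1|+|\nabla V_2|$ over the unit disc around $x$. It thus has bounded second moment. By Cauchy--Schwarz, the expected total mass on the bad blocks is at most $|\Omega|\ell^{O(1)}\exp(-\ell^c/2)$. Decreasing $c$ completes the proof.
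\end{proof}

\section{Conclusion}

For a planar medium with weak Gaussian disorder, the random wave model follows from the wave equation in the sense of Eq.~(\ref{mainineq}). In the cells described by the theorem, the walls, the antennas and the input enter the local statistics only through $\cI_b$ and $\rho_b$. This is compatible with the non-Rayleigh ensemble statistics of \cite{FS}, and it accounts for their relation (\ref{sumrule}).

We have not determined the distribution of $\cI_b$ and $\rho_b$, which depends on the whole cavity. The theorem also does not control the maximum of the intensity, and it does not apply to clean chaotic billiards. The restriction to two dimensions enters through Proposition \ref{obs}. It handles about $e^{\ell}$ observables, whereas the energy shell in dimension $d$ contains about $\ell^{d-1}$ plane waves.

\section*{Appendix A: Proof of Lemma \ref{sums}}

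With $\qq=\kk-\kk'$, the matrix elements between plane waves are
\[
X^\beta_{\kk\kk'}=\frac{\sqrt\ell}L\Big(\hat f_1(\qq)\xi_1(\qq)-i\beta(\qq\times\kk')\hat f_2(\qq)\xi_2(\qq)\Big).
\]
The $\xi_i(\qq)$ are standard Gaussian variables, independent except that $\xi_i(-\qq)=\overline{\xi_i(\qq)}$.

Suppose $A$ lies in the block $(\beta,\beta')$ and has only the entries $A_{\kk+\pp,\kk}=F(\kk)$. Then $\E XAX$ has the same form, with $F(\kk)$ replaced by
\begin{equation}\label{kernel}
\frac\ell{L^2}\sum_{\kk'}C_\pp^{\beta\beta'}(\kk,\kk')F(\kk'),\qquad
C_\pp^{\beta\beta'}=\hat f_1(\qq)^2+\beta\beta'\hat f_2(\qq)^2(\qq\times\kk')\big(\qq\times(\kk'+\pp)\big).
\end{equation}
For $\cS$ we omit the transfers belonging to $X_1$.

Write $C=C_0^{++}$. It is bounded by $1+|\kk'|^2$ times a rapidly decreasing function of $\qq$. On the unit circle it depends only on the difference of angles. It is positive almost everywhere there, since $\hat f_1$ is radial, analytic and not identically zero.

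In polar coordinates, $\ell L^{-2}\sum_{\kk'}$ is a Riemann sum for $(8\pi^2)^{-1}\int d\theta\,dD$. The weight $1+|D|$ changes by a bounded factor over one lattice spacing. Sums of its powers are therefore bounded by constant multiples of the corresponding integrals.

\medskip
\noindent{\bf (a)} For $\frac12\le|\kk'|\le\frac32$, the integral of $\omega^2$ over $D$ is $O(\log\ell)$. At each such radius, the transfers in $X_1$ occupy an angle $O(\sqrt\alpha)$, uniformly in $\kk$. Outside this annulus, $\ell\omega^2(\kk')(1+|\kk'|^2)\lesssim1$, and the transfers in $X_1$ have area $O(\alpha)$. This proves the first two bounds.

Applying Cauchy--Schwarz for each $\qq$ gives
\[
v(\omega X_0\omega)^2\lesssim\sup_\qq\ \frac{\ell}{(1+|\qq|)^{4}}\int_{|\kk|,|\kk+\qq|\le2\ell}
(1+|\kk|^2)\,\omega^2(\kk)\,\omega^2(\kk+\qq)\,d^2\kk,
\]
where $\qq$ runs over the transfers in $X_0$. Put $x=|\kk|^2-1$ and $y=|\kk+\qq|^2-1$.

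Where $|x|$ or $|y|$ exceeds $\alpha/10$, bound the corresponding factor pointwise and integrate the other. This contributes $O((\log\ell)/(\alpha\ell))$.

In the remaining region, $\alpha\le|\qq|\le2-\alpha$. Heron's formula for the triangle with sides $|\kk|,|\kk+\qq|,|\qq|$ gives $|\kk\times\qq|\gtrsim\alpha$. The map $\kk\mapsto(x,y)$ is at most two-to-one and has Jacobian $4|\kk\times\qq|$. This region therefore contributes $O((\log\ell)^2/(\alpha\ell))$.

\medskip
\noindent{\bf (b)} For a unit vector ${\bf e}$, define
\[
\Sigma_+=\lim_{\eta\downarrow0}\int\frac{C({\bf e},\kk')}{|\kk'|^2-1-i\eta}\,\frac{d^2\kk'}{(2\pi)^2},
\qquad\text{so that}\qquad\gamma=\frac1{8\pi}\int C({\bf e},\theta)\,d\theta>0.
\]
Let $\kk\in\cA$. Restoring the omitted transfers changes $\cS(M_+)(\kk)$ by $O(\sqrt\alpha\log\ell)$. Replacing the sum by an integral costs $O(\ell/L)=O(1/\Lambda)$, because $|\nabla M_+|\le2\ell|\kk'||M_+|^2$. The result is a Cauchy integral of a smooth function, evaluated at $1+\Sigma_+/\ell$. It equals $\Sigma_++O(\ell^{-1/2})$. The statement for $M_-$ is the complex conjugate.

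For the second bound, use the same approximations and $\int_{-B}^B(D-\Sigma_+)^{-2}dD=O(1/B)$.

\medskip
\noindent{\bf (c)} Let $\kappa(\pp)$ be the norm of $\cL$ on operators of the form considered in (\ref{kernel}). Writing $|M|=|M_\pm|$, we have
\[
\kappa(\pp)\le\sup_{\kk\in\cA}\frac\ell{L^2}\sum_{\kk',\,\kk'+\pp\in\cA}
\big(C(\kk,\kk')+O(|\pp|)\big)|M(\kk')|\,|M(\kk'+\pp)|.
\]
In particular $\kappa(0)\le1+O(1/\Lambda)$, and $\kappa(\pp)=0$ for $|\pp|>3$.

Note that $D(\kk'+\pp)-D(\kk')=\ell(2\kk'\cdot\pp+|\pp|^2)$. For $\ell|\pp|\ge1$, its modulus exceeds $(\ell|\pp|)^{1/2}$ except on a set of angles of measure $O((\ell|\pp|)^{-1/4})$. Off that set, one of the two values of $|D|$ exceeds $\frac12(\ell|\pp|)^{1/2}$. Applying Cauchy--Schwarz on each part gives
\begin{equation}\label{decay}
\kappa(\pp)\lesssim(1+\ell|\pp|)^{-1/8}.
\end{equation}

For bounded $\ell|\pp|\ge r$, use $2xy=x^2+y^2-(x-y)^2$ with $x=|M(\kk')|$ and $y=|M(\kk'+\pp)|$. By the computation in (b), each of the first two terms sums to at most $1+O(1/\Lambda)$. For the third, keep only those $\kk'$ within an angle $\pi/3$ of $\pp$ for which $D-{\rm Re}\,\Sigma_+\in[1,2]$. There $x-y\gtrsim r$, and their total weight is bounded below.

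Since $r^2\gg1/\Lambda$, this and (\ref{decay}) give $\kappa(\pp)\le1-c_0r^2$ for all $\ell|\pp|\ge r$, with some $c_0>0$. Therefore
\[
\|\cL^j(e_{\beta\beta'}\otimes wT_z)\|\le\sum_\pp|\hat w(\pp)|\kappa(\pp)^j
\lesssim(1-c_0r^2)^{j-12}\Big(\sum_\pp\kappa(\pp)^{24}\Big)^{1/2}
\lesssim\Lambda e^{-c_0\log^2\Lambda}=o(1).
\]

\medskip
\noindent{\bf (d)} Since $\kappa(0)\le1+O(1/\Lambda)$, it suffices to let $\lambda\to0$ at fixed $j$, and then to let $j\to\infty$. Passing to a subsequence, either $|z|\to\infty$ or $z$ converges. The Riemann sums remain accurate to $O(1/\Lambda)$, because $|z|\le2\ell$.

If $|z|\to\infty$, then $J_0(|z|)\to0$. Stationary phase in the angle shows that one application of $\cL$ already gives $o(1)$.

If $z$ converges, the multiplier $e^{i\kk\cdot z}-c_{\beta\beta'}J_0(|z|)$ converges on $\cA$ to a smooth function of the angle. On such functions, $\cL$ tends to zero when its two signs agree. When they differ, it tends to convolution with $C_0^{\beta\beta'}/(8\pi\gamma)$.

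If $c_{\beta\beta'}=1$, this kernel is a probability density, so its nonconstant Fourier coefficients have modulus less than one. The function has mean zero and an absolutely convergent Fourier series. Its iterates therefore tend to zero uniformly.

If $c_{\beta\beta'}=0$, the two terms of $C_0^{\beta\beta'}$ have opposite signs and are nonzero almost everywhere. The kernel then has $L^1$ norm less than one, and the iterates again tend to zero. \qed

\end{document}
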